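# Local Independence Without Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial random forests synthesize data by searching for trees whose leaves make the features independent. The existing guarantee requires a regular joint density, which tables with deterministic relations lack. We ask when such trees exist at all. We prove that they exist, to any accuracy, for every distribution on the $d$-dimensional cube that gives no mass to sets of finite $(d-1)$-dimensional Hausdorff measure. The threshold is sharp: for continuous features, any positive mass on a monotone constraint is an obstruction. Thus the graph of the Weierstrass function, which has been raised as a hard case for the method, admits such trees, whereas a straight line does not. The proof also strengthens the Marcus–Tardos and Klazar–Marcus theorems. Any set of more than $Cn^{d-1}$ points in $[n]^d$ contains, inside some box, a grid whose cells hold nearly equal numbers of its points.

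## 1 INTRODUCTION

Tabular data often obey exact relations. Totals are sums of parts, indices are computed from other columns, and codes are assembled from the digits of other codes. A distribution with such a relation among its continuous features has no joint density, yet generative models are routinely asked to reproduce it.

The adversarial random forest (ARF) of Watson et al. (2023) looks for splits that make the features independent within each leaf, and then samples each feature separately. Its authors call this goal the *local independence criterion* and analyze it for densities bounded above and below. In an appendix, they observe that a fractal relation such as $X_2=g(X_1)$, with $g$ the Weierstrass function, reproduces its dependence at every scale. This raises a question that precedes any choice of splitting rule. For which distributions is there a tree whose leaves are nearly independent?

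Shrinking the leaves cannot settle the matter, since a self-similar law looks the same in every dyadic cube. We show that choosing their shapes suffices in great generality. The dependence that no tree can remove is bounded by the mass that the distribution puts on sets of finite $(d-1)$-dimensional measure. No smoothness is needed, and each feature may even determine all the others. The same argument yields a theorem about finite point sets that is new already for zero-one matrices.

Sect. 2 places these results in the literature and Sect. 3 fixes notation. The theorems appear in Sect. 4, followed by examples (Sect. 5), limitations (Sect. 6) and open problems (Sect. 7).

## 2 RELATED WORK

ARFs extend the unsupervised forests of Shi and Horvath (2006). Recursive partitions have also been used to estimate copulas (Laverny et al., 2021) and entropies (Ariel and Louzoun, 2020). The result closest to our Thm. 1 is Thm. 1 of Watson et al. (2023). It assumes a bounded positive density and Lipschitz class probabilities, and its argument rests on vanishing leaf diameters.

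Cooper's (2006) regularity lemma cuts the domain of any permutation into intervals on which the distribution of values is nearly constant. Error there is measured on the scale of the whole square, so even the identity permutation is regular. We measure error on the scale of each leaf's own quantiles. Garbe et al. (2022) show that if a planar law with uniform marginals avoids a permutation pattern, then its conditional laws have boundedly many atoms. Criteria based on diffuse conditional laws say nothing when the features determine one another, a case that our theorem covers.

Marcus and Tardos (2004) proved that an $n\times n$ matrix with more than $C_kn$ ones has a $k\times k$ division into intervals with no empty cell. Klazar and Marcus (2007) extended this to $d$ dimensions, with threshold of order $n^{d-1}$. Later work improves the constants (Fox, 2013; Geneson and Tian, 2017) but retains the conclusion that cells are nonempty. Gishboliner and Li (2026) obtain an entropic form of equidistribution, in a stronger row-by-row sense. They require $n2^{C\sqrt{\log n}}$ ones and may discard some of them. Our Thm. 3 holds at the optimal order $n^{d-1}$ and counts every point of the box.

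We borrow from Marcus–Tardos and Klazar–Marcus the idea of classifying blocks as wide, treating wide blocks strip by strip, and inducting on dimension. Finding independence through the chain rule is the information-theoretic regularity argument (Tao, 2006). Relating dimension to entropy across dyadic scales is standard in fractal geometry (Hochman and Shmerkin, 2012).

## 3 BACKGROUND

Let $X\sim P$, a Borel probability measure on $\mathcal X=[0,1)^d$. A *box* is a product of intervals $[a,b)$. A *tree* on a box is a partition obtained by finitely many recursive splits $X_j<x$. We write $\mathcal Q_t$ for the dyadic cubes of side $2^{-t}$ and $\mathcal H^{d-1}$ for $(d-1)$-dimensional Hausdorff measure. Entropy $H$ and mutual information $I$ are in bits.

For a box $A$ of positive mass, let $P_A$ be the conditional law and $P_A^\otimes$ the product of its marginals. Null leaves are ignored throughout. Given a tree $T$, the ARF generator samples from
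$$P_T=\sum_{A\in T}P(A)\,P_A^\otimes .$$
Local independence means that $P_A=P_A^\otimes$ in every leaf. The criterion applies to each tree of a forest separately, so we study single trees.

Total variation is not a useful way to relax this criterion. If $X_2$ is an atomless function of $X_1$, then $P$ and $P_T$ are mutually singular for every $T$. We instead use the events that trees can test. Let $\|\mu\|_\square=\sup_E|\mu(E)|$, where $E$ ranges over boxes, and put
$$\operatorname{dep}(A)=\|P_A-P_A^\otimes\|_\square,\qquad D(P,T)=\sum_{A\in T}P(A)\operatorname{dep}(A),\qquad D^*(P)=\inf_T D(P,T).$$
Rescaling the features by increasing homeomorphisms does not change $\operatorname{dep}$, so a leaf gains nothing merely by being small.

The quantity $D$ has an adversarial meaning. Suppose a discriminator receives the splits of $T$ and may grow $h$ further levels below each leaf, producing a tree $T'$. Its best accuracy in separating $P$ from $P_T$ is
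$$\frac12+\frac14\sum_{E\in T'}|P(E)-P_T(E)|\;\le\;\frac12+2^{h-2}D(P,T). \tag{1}$$
Conversely, $2d$ levels can isolate any box, so for $h\ge 2d$ the supremum of the accuracy is at least $\frac12+\frac12D(P,T)$.

Our constructions produce leaves of the following kind. A box $A$ of positive mass is **$\epsilon$-regular** if each side can be cut into finitely many intervals so that, under $P_A$, the indices $W_j$ of the intervals containing $X_j$ satisfy:

- **(R1)** No value of any $W_j$ has probability greater than $\epsilon$.
- **(R2)** The law of $(W_1,\dots,W_d)$ is within $\epsilon$, in total variation, of the product of its marginals.

In that case
$$\operatorname{dep}(A)\le(2d+1)\epsilon. \tag{2}$$
Indeed, shrinking a test box to the grid cells it contains lowers its mass under each of $P_A$ and $P_A^\otimes$ by an amount in $[0,2d\epsilon]$, and (R2) applies to what remains.

## 4 LOCAL INDEPENDENCE

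Let $d\ge2$ and $\epsilon\in(0,1)$. We use two assumptions.

- **(A1)** $P(S)=0$ for every Borel set $S$ with $\mathcal H^{d-1}(S)<\infty$.
- **(A2)** No marginal of $P$ has an atom.

The first implies the second. It holds for every density and for every law that vanishes on sets of dimension at most $d-1$. By the definition of Hausdorff measure, it also holds whenever
$$P(Q)\le\omega(t)\,2^{-(d-1)t}\quad\text{for all }t\text{ and }Q\in\mathcal Q_t, \tag{3}$$
where $\omega(t)\to0$, however slowly. All proofs are in Appx. A.

**Theorem 1 (Existence).** *Under (A1), there is a tree whose $\epsilon$-regular leaves have total mass at least $1-\epsilon$. In particular, $D^*(P)=0$. For an arbitrary distribution,*
$$D^*(P)\le\sup\{P(S):\mathcal H^{d-1}(S)<\infty\}.$$

Call a Borel set $S$ a *monotone constraint* if, for some signs $\sigma_j\in\{-1,1\}$, no two points $x,x'\in S$ satisfy $\sigma_jx_j<\sigma_jx_j'$ for all $j$. Every hyperplane is an example.

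**Theorem 2 (Obstruction).** *Under (A2), if $P$ gives positive mass to a monotone constraint, then $D^*(P)>0$. If that mass is one, then $D^*(P)\ge2^{-d}$.*

Surface measure on an oblique hyperplane satisfies (3) with $\omega$ constant. Hence the requirement $\omega\to0$ cannot be weakened to boundedness.

### 4.1 Finite Data

The main step is to show that a distribution with no regular box is as concentrated as a hypersurface, at every scale and up to a constant factor.

**Lemma 1.** *For every $d\ge1$ and $\epsilon\in(0,1)$ there are $\beta\in(0,\frac12]$ and $K<\infty$ with the following property. If $P$ has no $\epsilon$-regular box, then*
$$\sum_{Q\in\mathcal Q_t}P(Q)^{1-\beta}\le K\,2^{\beta(d-1)t}\qquad\text{for all }t\ge0.$$

To see the idea, take $d=2$ and a grid column whose mass is shared among very many squares. Cut the column repeatedly at quantiles of $X_2$. The next $R$ binary digits of $X_1$ carry at most $R$ bits, so most cuts reveal almost nothing about them. If those digits are well spread, we obtain a regular box. If the next digits are rarely spread in either direction, entropy grows by less than one bit per scale, and columns cannot go on holding many squares.

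Atoms are allowed in Lemma 1, so it applies to datasets.

**Theorem 3 (Balanced grids).** *For all $d,k,\epsilon$ there is a constant $C$ such that the following holds for every $n$. If $S\subseteq[n]^d$ has more than $Cn^{d-1}$ points, then there are a box $A$ meeting $S$ and a division of each side of $A$ into $k$ intervals such that each of the $k^d$ cells contains $(1\pm\epsilon)\,|S\cap A|/k^d$ points of $S$.*

Every cell is then nonempty, so the grid theorems of Marcus–Tardos and Klazar–Marcus follow. Our proof does not invoke them. A coordinate hyperplane shows that the order $n^{d-1}$ is optimal for $k\ge2$.

Finally, good trees can be learned. Let $P_n$ be the empirical law of $n$ independent draws. Let $T_n$ minimize $D(P_n,T)$ over trees with at most $L_n$ leaves, where $L_n\to\infty$ and $L_n/\sqrt n\to0$. The ARF sampler, which resamples each column within each leaf, has law $(P_n)_{T_n}$.

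**Theorem 4 (Consistency).** *For every $P$, we have $D(P,T_n)\to D^*(P)$ in mean. Under (A1), for each fixed $h$, the best accuracy with which an $h$-level extension of $T_n$ separates $P$ from $(P_n)_{T_n}$ tends to $1/2$ in mean. For each fixed $\omega\to0$, both limits are uniform over all $P$ satisfying (3).*

## 5 EXAMPLES

**Rough relations can be removed, while linear ones cannot.** Let $g(x)=\sum_{k\ge0}\lambda^k\cos(2\pi b^kx)$, with integer $b\ge2$ and $1/b<\lambda<1$. Let $X_2=f_0(X_1)+g(X_1)$, rescaled into $[0,1)$, where $f_0$ is Lipschitz and the features other than $X_2$ have a joint density. Then (A1) holds (Appx. A.6), so $D^*(P)=0$. By contrast, Thm. 2 gives $D^*(P)\ge1/4$ for the uniform law on the diagonal of the square. An arbitrarily small Weierstrass perturbation of that line removes the obstruction.

**Each feature may determine the other.** Let $X_1$ be uniform. Obtain $X_2$ by exchanging binary digits $k$ and $2k$ of $X_1$ for every odd $k$. Each feature is almost surely a function of the other. Their first $t$ digits together involve at least $5t/4-1$ distinct digits of $X_1$. Hence (3) holds and $D^*(P)=0$.

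**Small leaves and balanced splits are not enough.** Fix $0<a<1$. Draw the successive binary digit vectors $z\in\{0,1\}^d$ of $X$ independently, with probabilities $2^{-d}\big(1+a(-1)^{z_1+\dots+z_d}\big)$. Then (3) holds with $\omega(t)=((1+a)/2)^t$, so $D^*(P)=0$. Yet every dyadic cube has $\operatorname{dep}(Q)\ge a2^{-d}$, as its lowest subcube shows. No tree with dyadic cubes as leaves approaches local independence.

## 6 DISCUSSION

Our results concern the goal of the ARF algorithm. We do not claim that greedy Gini splits find the trees of Thm. 1, and the search in Thm. 4 is exhaustive. The discriminators in (1) extend the generator's tree by a bounded number of levels. Discriminators regrown from the root are a different class.

The constants come partly from compactness, and we give no useful bound on tree size. Categorical features with finitely many values can be handled by splitting on them first and applying Thm. 1 to the continuous features within each category.

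Assumption (A1) is sharp as a condition on size, but it is not necessary. A product of thin Cantor measures violates it and is already independent. Since $D^*$ is invariant under increasing homeomorphisms of the features, it suffices to verify (A1) after any such transformation.

## 7 CONCLUSION

Trees can make the features of a distribution nearly independent whenever that distribution gives no mass to sets of finite $(d-1)$-dimensional measure. Fractal dependence is compatible with this, while a single monotone constraint prevents it.

We leave two problems open. One is to determine how $C$ in Thm. 3 depends on $k$ and $\epsilon$. The other is whether the hypothesis of Thm. 3 already yields a tree that places most of the points in balanced leaves. Our proof of Thm. 1 uses control at many scales and does not decide this.

## A PROOFS

### A.1 Proof of Lemma 1

We begin with an inequality for sequences. A *run* is a set of consecutive indices.

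**Lemma 2.** *Let $a_1,\dots,a_N\ge0$ have sum $M$, and mark some indices. Let $\kappa>0$ and $\eta\ge0$. Suppose that whenever a run has positive sum and no term exceeding $\kappa$ times that sum, its marked terms make up at most a fraction $\eta$ of the sum. Then for $0<\beta\le\frac12$,*
$$\sum_{i\text{ marked}}a_i^{1-\beta}\le\Big(\eta+\frac{2\beta}{\kappa}\Big)\sum_ia_i^{1-\beta}+2\kappa^{-\beta}M^{1-\beta}.$$

*Proof.* For $\theta>0$, let $N(\theta)$ count the terms exceeding $\theta$. The other terms form at most $N(\theta)+1$ maximal runs. The hypothesis applies to each such run with sum at least $\theta/\kappa$. Every remaining run has sum at most $\min(M,\theta/\kappa)$. Therefore
$$\sum_{i\text{ marked},\ a_i\le\theta}a_i\;\le\;\eta\sum_{a_i\le\theta}a_i+\frac{\theta N(\theta)}{\kappa}+\min\Big(M,\frac\theta\kappa\Big).$$
Integrate against $\beta\theta^{-\beta-1}d\theta$ over $(0,\infty)$. The left side becomes the marked sum of $a_i^{1-\beta}$. The three terms on the right become
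$$\eta\sum_ia_i^{1-\beta},\qquad\frac{\beta}{(1-\beta)\kappa}\sum_ia_i^{1-\beta},\qquad\frac{\kappa^{-\beta}M^{1-\beta}}{1-\beta}.$$
Since $1-\beta\ge\frac12$, the claim follows. ∎

We prove Lemma 1 by induction on $d$. For $d=1$, a run of dyadic intervals with positive mass, none holding more than a fraction $\epsilon$ of it, would be an $\epsilon$-regular box. No such run exists. Lemma 2 thus applies with every index marked, $\eta=0$, $\kappa=\epsilon$ and $\beta=\epsilon/4$. It gives $K=4\epsilon^{-\beta}$.

Now let $d\ge2$, and set
$$\gamma=\frac1{2d},\qquad\eta=\frac{\gamma}{48d}.$$
For an integer $R$ to be chosen and a level $t$, let $Z_j$ consist of binary digits $t+1,\dots,t+R$ of $X_j$. Write $Z=(Z_1,\dots,Z_d)$, and let $Z_{-j}$ omit $Z_j$. A cube $Q\in\mathcal Q_t$ of positive mass is

- *wide* if $H(Z)\ge(d-1-\gamma)R$ under $P_Q$;
- *$j$-wide* if $H(Z_{-j})\ge(d-2+\gamma)R$ under $P_Q$.

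Han's (1978) inequality states that $\sum_jH(Z_{-j})\ge(d-1)H(Z)$. Since $\frac{d-1}{d}(d-1-\gamma)\ge d-2+\gamma$, every wide cube is $j$-wide for some $j$.

A *$j$-stack* is a box made of cubes of $\mathcal Q_t$ that differ only in their $j$th side. The $2^{(d-1)t}$ maximal $j$-stacks are called *columns*. A $j$-stack of positive mass is *$\kappa$-spread* if no cube holds more than a fraction $\kappa$ of its mass. It is *rich* if its $j$-wide cubes hold at least a fraction $\eta$.

**Lemma 3.** *Suppose Lemma 1 holds in dimension $d-1$. There are an integer $R$ and constants $\kappa,c\in(0,1)$, depending only on $d$ and $\epsilon$, such that every rich $\kappa$-spread $j$-stack $J$ has a tree whose $\epsilon$-regular leaves have mass at least $cP(J)$.*

*Proof.* **Step 1: the other $d-1$ coordinates.** Let $\beta',K'$ be the constants of Lemma 1 for $d-1$ and $\epsilon/4$. Choose $R$ with $\frac\eta2\,2^{\beta'\gamma R}>K'$. Identify the values of $Z_{-j}$ with the lattice $\Gamma=(2^{-R}\mathbb Z\cap[0,1))^{d-1}$. Let $\mathcal M$ be the compact set of probability measures $\mu$ on $\Gamma$ with
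$$\sum_z\mu(z)^{1-\beta'}\ge\frac\eta2\,2^{\beta'(d-2+\gamma)R}.$$

By Lemma 1 at level $R$, each $\mu\in\mathcal M$ has an $(\epsilon/4)$-regular box. Rounding its endpoints and cuts up to multiples of $2^{-R}$ changes no masses, so we may take them on the lattice. For all measures near $\mu$, the same box is $(\epsilon/2)$-regular with the same cuts and retains at least half its mass. By compactness, there is $c_0>0$ such that every $\mu\in\mathcal M$ has an $(\epsilon/2)$-regular lattice box of mass at least $c_0$.

Fix
$$k=\lceil6/\epsilon\rceil,\qquad\zeta=\frac{\epsilon c_0}4,\qquad r=\Big\lceil\frac{4(d-1)R}{\eta\zeta^2}\Big\rceil,\qquad\kappa=\frac{k^{-r}}2.$$

**Step 2: quantile cuts along the stack.** Work under $P_J$. Let $Y$ be the position in $J$ of the cube containing $X$, and put $F(y)=P_J(Y<y)$. All atoms of $Y$ have mass at most $\kappa$, so
$$v\le P_J(F(Y)<v)\le v+\kappa\qquad(0\le v\le1). \tag{4}$$
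For $0\le i\le r$, let $U_i=\lfloor k^iF(Y)\rfloor$. The level sets of $U_i$ are substacks, and $U_{i+1}$ determines $U_i$. By (4), each value $0,\dots,k^i-1$ has probability within $\kappa$ of $k^{-i}$. Hence for $i<r$, all conditional probabilities of $U_{i+1}$ given $U_i$ are at most $3/k\le\epsilon/2$.

The chain rule gives
$$\sum_{i<r}I(Z_{-j};U_{i+1}\mid U_i)=I(Z_{-j};U_r)\le(d-1)R.$$
Fix an $i$ whose term is at most $\eta\zeta^2/4$, and cut $J$ into the substacks $J_u=\{U_i=u\}$. Call $J_u$ *good* if

1. $I(Z_{-j};U_{i+1})\le\zeta^2$ under $P_{J_u}$, and
2. its $j$-wide cubes hold at least a fraction $\eta/2$ of its mass.

By Markov's inequality, the first condition fails on substacks of total $P_J$-mass at most $\eta/4$. Since $J$ is rich, the second holds on substacks of total mass at least $\eta/2$. Good substacks therefore have mass at least $\eta/4$.

**Step 3: a regular box in each good substack.** Let $J_u$ be good, and let $\mu$ and $\nu$ be the laws of $Z_{-j}$ and $U_{i+1}$ under $P_{J_u}$. Let $\mu'$ be the law of $Z_{-j}$ conditioned further on the $j$-wide cubes. Then $\mu\ge\frac\eta2\mu'$, and concavity of entropy gives $H(\mu')\ge(d-2+\gamma)R$. By Jensen's inequality,
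$$\sum_z\mu(z)^{1-\beta'}\ge\frac\eta2\sum_z\mu'(z)^{1-\beta'}\ge\frac\eta2\,2^{\beta'H(\mu')}.$$
Thus $\mu\in\mathcal M$. Let $A'$ be its lattice box from Step 1, with index vector $W'$, and put
$$A=\{x\in J_u:Z_{-j}\in A'\}.$$
This is a box, because the cubes of $J_u$ share all sides except the $j$th. Cut its $j$th side according to $U_{i+1}$ and its other sides according to $W'$.

By Pinsker's inequality, the law of $(Z_{-j},U_{i+1})$ under $P_{J_u}$ is within $\zeta$ of $\mu\otimes\nu$ in total variation. The event $Z_{-j}\in A'$ has the same probability $\mu(A')\ge c_0$ under both. After conditioning on it, the law of $(W',U_{i+1})$ is therefore within $\zeta/c_0=\epsilon/4$ of $\operatorname{Law}(W')\otimes\nu$.

In particular, the law of $U_{i+1}$ under $P_A$ is within $\epsilon/4$ of $\nu$, so its atoms have mass at most $3\epsilon/4$. The vector $W'$ satisfies (R1) and (R2) with $\epsilon/2$. This proves (R1) for $A$, and (R2) holds with total error $\epsilon/4+\epsilon/2+\epsilon/4$.

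At most $2(d-1)$ splits isolate $A$ within $J_u$. Doing this in every good substack proves the lemma with $c=\eta c_0/4$. ∎

**Completing the induction.** Take $R$ and $\kappa$ from Lemma 3. Choose $\beta>0$ so small that, with $\xi=\beta R\ln2$,
$$\beta\le\eta\kappa/2,\qquad\xi\le\tfrac12,\qquad2\beta^2\,2^{dR}\le\gamma\xi/2.$$
Suppose $P$ has no $\epsilon$-regular box. Define
$$s_t=2^{-\beta(d-1)t}\sum_{Q\in\mathcal Q_t}P(Q)^{1-\beta},$$
and let $w_t$ be the same expression summed over wide cubes only.

By Lemma 3, no $\kappa$-spread stack is rich. Apply Lemma 2 to each column in direction $j$, marking the $j$-wide cubes. By concavity, the column masses $M$ satisfy $\sum M^{1-\beta}\le2^{\beta(d-1)t}$. Summing over columns and directions gives
$$w_t\le2d\eta\,s_t+2d\kappa^{-\beta}. \tag{5}$$

Next put $G(Q)=\sum_zP_Q(Z=z)^{1-\beta}$. Concavity gives $G(Q)\le2^{\beta dR}=e^{d\xi}$ for every cube. For $0<p\le1$ and $\beta\le\frac12$, Taylor's theorem gives
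$$p^{1-\beta}\le p+\beta p\ln\tfrac1p+\tfrac{\beta^2}2\sqrt p\,\ln^2\tfrac1p\le p+\beta p\ln\tfrac1p+2\beta^2.$$
Hence, if $Q$ is not wide,
$$G(Q)\le1+(d-1-\gamma)\xi+2\beta^2\,2^{dR}\le e^{(d-1-\gamma/2)\xi}.$$
It follows that
$$s_{t+R}\le e^{-\gamma\xi/2}(s_t-w_t)+e^{\xi}w_t\le\Big(1-\frac{\gamma\xi}4\Big)s_t+3\xi w_t.$$
Substituting (5) and using $6d\eta=\gamma/8$,
$$s_{t+R}\le\Big(1-\frac{\gamma\xi}8\Big)s_t+\frac{\gamma\xi}{8}\cdot\frac{\kappa^{-\beta}}\eta.$$
Since $s_0=1$, we get $s_t\le\kappa^{-\beta}/\eta$ whenever $R$ divides $t$. The sum $\sum_{Q\in\mathcal Q_t}P(Q)^{1-\beta}$ is nondecreasing in $t$, so Lemma 1 holds with $K=2^{\beta(d-1)R}\kappa^{-\beta}/\eta$. This closes the induction, and Lemma 3 now holds for every $d\ge2$. ∎

### A.2 Proof of Thm. 1

Assume (A1), and take $R,\kappa,c$ from Lemma 3.

**Step 1: heavy cubes are rare.** Put $\tau=\eta\kappa/2$ and $\theta_t=\tau2^{-(d-1)t}$. Call $Q\in\mathcal Q_t$ *heavy* if $P(Q)>\theta_t$. Let $B$ be the set of points that lie in heavy cubes at infinitely many levels.

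For any $t_0$, the maximal heavy cubes among those of level at least $t_0$ are disjoint and cover $B$. The $(d-1)$th powers of their sides sum to at most $1/\tau$. Thus $\mathcal H^{d-1}(B)<\infty$, and $P(B)=0$. Consequently the total mass $m_t$ of the heavy cubes at level $t$ tends to zero.

**Step 2: wide cubes are frequent.** Let $Q_t(x)$ be the cube of $\mathcal Q_t$ containing $x$, and let $H_t=\mathbb E[-\log_2P(Q_t(X))]$. By Step 1, almost surely $-\log_2P(Q_t(X))\ge(d-1)t$ for all large $t$. Fatou's lemma gives $\liminf H_t/t\ge d-1$.

If $p_t$ is the mass of the wide cubes at level $t$, the chain rule gives
$$H_{t+R}-H_t\le(d-1-\gamma)R+(1+\gamma)R\,p_t.$$
Were $p_t<\gamma/2$ for all large $t$, these increments would be at most $(d-1-\gamma/4)R$, a contradiction. We may therefore fix $t$ and $j$ such that $m_t\le\eta\kappa/2$ and the $j$-wide cubes have mass at least $\gamma/(2d)=24\eta$.

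**Step 3: a fixed fraction is regular.** Split $\mathcal X$ into its columns in direction $j$. Split each column into its heavy cubes and the maximal stacks between them. These splits form a tree.

There are at most $2^{(d-1)t}+m_t/\theta_t$ such stacks. Those of mass below $\theta_t/\kappa$ have total mass at most $(\tau+m_t)/\kappa\le\eta$. All the others are $\kappa$-spread. Among them, the stacks that are not rich contain $j$-wide mass at most $\eta$. The heavy cubes also have mass at most $\eta$.

Hence rich $\kappa$-spread stacks have mass at least $21\eta$. Applying Lemma 3 in each gives a tree whose $\epsilon$-regular leaves have mass at least $c\eta$.

**Step 4: exhaustion.** For any box $A$ of positive mass, $P_A$ also satisfies (A1). Apply Steps 1–3 to $P_A$ and intersect the resulting tree with $A$. Leaves that are regular for $P_A$ become boxes that are regular for $P$.

Repeat this in every leaf that is not yet regular. After $m$ rounds, the remaining leaves have mass at most $(1-c\eta)^m$, which is eventually below $\epsilon$. By (2), the resulting finite tree has $D(P,T)\le(2d+2)\epsilon$.

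For arbitrary $P$ we need a stability estimate. For a finite measure $\mu$, put $\phi_\mu(A)=\mu(A)\|\mu_A-\mu_A^\otimes\|_\square$, with value zero on null boxes.

**Lemma 4.** *For finite measures $\mu,\mu'$ and any box $A$,*
$$|\phi_\mu(A)-\phi_{\mu'}(A)|\le2d\sup_{E\subseteq A}|\mu(E)-\mu'(E)|,$$
*where $E$ ranges over boxes.*

*Proof.* For $E=\prod_jE_j\subseteq A$, let $m=\mu(A)$ and $m_j=\mu\{x\in A:x_j\in E_j\}$. Then $\mu(A)\mu_A^\otimes(E)=m\prod_j(m_j/m)$. On the convex cone $0\le m_j\le m$, this function is continuous, with value zero at the origin. Its derivative in $m$ is bounded in absolute value by $d-1$, and its derivative in each $m_j$ by $1$. The term $\mu(E)$ contributes one more, for a total of $2d$. ∎

Let $s$ be the supremum in the theorem, and let $S$ be the union of a sequence of sets approaching it. Then $P(S)=s$, and $P'=P|_{S^c}$ vanishes on sets of finite $\mathcal H^{d-1}$ measure. Choose $t$ and a union $V$ of cubes in $\mathcal Q_t$ with $P(V\triangle S)\le\epsilon$.

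Split $\mathcal X$ into $\mathcal Q_t$. The cubes in $V$ contribute at most $s+\epsilon$ to $D$. In every other cube $Q$, the first part of the theorem provides a tree with $\sum_A\phi_{P'}(A)\le\epsilon P'(Q)$. By Lemma 4, replacing $P'$ with $P$ adds at most $2dP(S\cap Q)$. The total is at most $s+(2d+2)\epsilon$. ∎

### A.3 Proof of Thm. 2

First suppose $P(S)=1$. In any box $A$ of positive mass, choose medians $m_j$ of the marginals of $P_A$, and consider
$$E_\pm=\{x\in A:\ \pm\sigma_j(x_j-m_j)>0\text{ for all }j\}.$$
By (A2), these sets agree with boxes up to null sets, and each has $P_A^\otimes$-mass $2^{-d}$. They cannot both meet $S$, so one has $P_A$-mass zero. Thus $\operatorname{dep}(A)\ge2^{-d}$ for every $A$.

Now suppose only that $P(S)>0$. By martingale convergence, some dyadic cube $Q$ has $P(Q\cap S)>0$ and $2dP(Q\setminus S)\le2^{-d-1}P(Q\cap S)$. Apply the first case to $P|_S$ and then Lemma 4. For every tree $T$, this gives
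$$\sum_{A\in T}\phi_P(A\cap Q)\ge2^{-d}P(Q\cap S)-2dP(Q\setminus S)\ge2^{-d-1}P(Q\cap S).$$
The measure $P(A)P_A^\otimes$ remains a product on $A\cap Q$. Comparing it with $P$ in Lemma 4 gives $\phi_P(A\cap Q)\le2d\,\phi_P(A)$. Hence $D(P,T)\ge2^{-d-2}P(Q\cap S)/d$ for all $T$. ∎

### A.4 Proof of Thm. 3

Put $\epsilon'=\epsilon k^{-d}/(d+1)$, and take $\beta,K$ from Lemma 1 for $\epsilon'$. Choose $t$ with $n\le2^t<2n$. Embed $[n]^d$ in $\mathcal X$ by $z\mapsto2^{-t}(z-\mathbf 1)$, and let $P$ be uniform on the image of $S$. The sum in Lemma 1 equals $|S|^\beta$. Thus an $\epsilon'$-regular box $A$ exists once $|S|>K^{1/\beta}(2n)^{d-1}$.

On each side of $A$, group consecutive intervals according to $\lfloor kF_j(W_j)\rfloor$, where $F_j(w)=P_A(W_j<w)$. As in (4), each of the $k$ groups has probability within $\epsilon'$ of $1/k$. By (R2), each cell has probability within $(d+1)\epsilon'=\epsilon k^{-d}$ of $k^{-d}$. ∎

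### A.5 Proof of Thm. 4

Let $\Delta_n=\|P_n-P\|_\square$. Kiefer (1961) shows that every $d$-dimensional distribution function $F$ and its empirical version $F_n$ satisfy $\mathbb P(\sqrt n\sup|F_n-F|>z)\le C_de^{-z^2}$. By inclusion–exclusion, $\mathbb E\Delta_n=O(n^{-1/2})$ uniformly in $P$.

For a tree with at most $L_n$ leaves, Lemma 4 gives $|D(P,T)-D(P_n,T)|\le2dL_n\Delta_n$. Therefore
$$D^*(P)\le D(P,T_n)\le\inf_{|T|\le L_n}D(P,T)+4dL_n\Delta_n, \tag{6}$$
which proves the first claim. By the triangle inequality and (1) applied to $P_n$, the discriminator's accuracy is at most
$$\tfrac12+2^{h-2}\big(D(P_n,T_n)+L_n\Delta_n\big).$$
The second claim now follows from Thm. 1.

For uniformity, we show that the class defined by (3) is compact in $\|\cdot\|_\square$. From any sequence $P^{(m)}$ in the class, extract a subsequence along which the mass of every dyadic cube converges. The limits define a law on digit sequences. By (3), any fixed digit sequence for one coordinate has probability at most $\omega(t)$ for every $t$, hence zero. So the limits are the cube masses of a law $P$ on $\mathcal X$, which satisfies (3).

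A box cuts through at most $2d\cdot2^{(d-1)t}$ cubes of $\mathcal Q_t$. Thus
$$\|P^{(m)}-P\|_\square\le\sum_{Q\in\mathcal Q_t}|P^{(m)}(Q)-P(Q)|+2d\,\omega(t),$$
which proves compactness.

The sets $\{P:D(P,T)<\epsilon\}$ are open by Lemma 4 and cover the class by Thm. 1. Finitely many trees therefore suffice, so the infimum in (6) tends to zero uniformly. ∎

### A.6 Proof of (A1) for the Weierstrass Example

That such graphs have dimension greater than one goes back to Przytycki and Urbański (1989). We include the short porosity argument for the estimate we need.

Let $f=f_0+g$. For every $n$, we have $f(x)=f_n(x)+\lambda^ng(b^nx)$, where $f_n$ has Lipschitz constant at most $M(\lambda b)^n$ for some $M$ independent of $n$. Hence $f$ oscillates by at most $C\lambda^n$ on each $b$-adic interval of level $n$.

The function $g$ is nowhere differentiable (Hardy, 1916), so it is not Lipschitz. Choose $u\ne v$ in $[0,1)$ with $|g(u)-g(v)|\ge(M+1)|u-v|$, and set $a=|u-v|$. By periodicity of $g$, every level-$n$ interval contains two points whose $f$-values differ by at least $a\lambda^n$.

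Fix $q$ with $C\lambda^q<a/3$, and let $V$ be an interval of length at most $a\lambda^n/3$. One of those two values lies at distance at least $a\lambda^n/3$ from $V$. So every level-$n$ interval has a level-$(n+q)$ subinterval whose image misses $V$.

Write $\lambda=b^{-\alpha}$, where $0<\alpha<1$. Take an interval $E$ of level $m$ and $|V|=b^{-m}$. The preceding observation applies at levels $n=m,m+q,\dots$ up to $m/\alpha-O(1)$. Therefore, for some $\delta>0$,
$$\operatorname{Leb}\{x\in E:f(x)\in V\}\le b^{-m}(1-b^{-q})^{(1/\alpha-1)m/q-O(1)}=O\big(b^{-(1+\delta)m}\big).$$

If the features other than $X_2$ are independent and uniform, it follows that $P(U)=O\big(\operatorname{diam}(U)^{d-1+\delta}\big)$ for all Borel sets $U$. This implies (A1). Any other joint density for those features gives a law absolutely continuous with respect to this one, so (A1) holds for it too. ∎
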